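# Label Selection on Graphs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of graph-based semi-supervised learning depends on which nodes are labeled. We study how to choose $k$ nodes so as to minimize the worst-case error of minimum cut classification or of label propagation. For minimum cuts, published algorithms that respect the budget on general graphs lose a polylogarithmic factor, and scaling them to massive graphs is an open problem. For label propagation, the known fast algorithms are heuristics. We give a randomized algorithm that uses at most $k$ labels and is within an absolute constant factor of optimal for either objective. On a graph with $m$ edges and polynomially bounded weights, it runs in time $m^{1+o(1)}$ for minimum cuts and $\tilde O(m)$ for label propagation. A single run serves all budgets. The result extends to label propagation with existing labels and noisy prior predictions.

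## 1 Introduction

Labels are often the most expensive part of a dataset, and graph-based semi-supervised learning spreads a few of them over many unlabeled points. Its two classical predictors are minimum cuts (Blum & Chawla, 2001) and label propagation (Zhu et al., 2003). Both return the smoothest labeling of a similarity graph that agrees with the observed labels. However, a large region that is weakly attached to the labeled nodes can be mislabeled at almost no cost in smoothness. If we may choose which $k$ nodes to label, we should choose them to rule out such regions (Guillory & Bilmes, 2009).

Existing algorithms for this choice become slow as the budget grows. For minimum cuts, John et al. (2026) approximate the graph by a tree and run a dynamic program in time $O(nk^2)$. They lose a polylogarithmic factor and leave scaling to massive graphs open. For label propagation, the task is to maximize the smallest eigenvalue of a grounded Laplacian. The fast method of Wang et al. (2021) takes time $\tilde O(km)$ and has no approximation guarantee. When a fixed percentage of the nodes is to be labeled, these running times are cubic and at least quadratic in $n$.

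In this paper, we remove the dependence on $k$ from the running time and the dependence on $n$ from the approximation ratio. We first identify a set of *anchor* nodes, which any good solution must pay for one by one. Once the anchors are labeled, a constant-factor loss in the number of further labels can be traded for a constant-factor loss in accuracy.

Next, we spend the remaining budget on soft labels, which can be computed by a flow or diffusion. We round them to true labels in logarithmically many rounds. The errors of these rounds form a geometric series, so their number does not enter the ratio.

Finally, we extend the guarantee to a learner that already holds some labels and noisy predictions.

### 1.1 Related Work

**Label selection for cuts.** Guillory & Bilmes (2009) introduced the objective, and Cesa-Bianchi et al. (2010) approximated it on unweighted trees. On general graphs, the optimum for $k$ labels can be matched with $O(k\log n)$ labels (Guillory & Bilmes, 2011; Cohen-Addad et al., 2025). The closest work to ours is John et al. (2026), which keeps the budget exact. Andreev et al. (2009) studied the equivalent simultaneous source location problem, also through trees.

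**Spectral selection.** Eigenvalue criteria are standard for sampling graph signals (Anis et al., 2016) and for choosing leaders in networks. Wang et al. (2021) prove that the grounded Laplacian problem is NP-hard and that its objective is not submodular.

**Fast graph algorithms.** Appendix A lists the published algorithms that we call. We also borrow several ideas:

- Dongle nodes, which encode soft information as extra edges, are from Zhu et al. (2003).
- Our anchors are related to source location (Arata et al., 2002). Their construction uses the priority order of Plesník (1987) and sampling in the style of Luby (1986).
- Eliminating a constant fraction of the nodes per round is familiar from Laplacian solvers (Kyng et al., 2016).
- For label propagation, the existence of a rounding like ours follows from spectral sparsification (Batson et al., 2012; Kolla et al., 2010). We give a direct fast construction that also works for cuts.

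## 2 Preliminaries

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ nodes and $m$ edges. Each node has an importance $b_v$, usually equal to 1. All $w_e$ and $b_v$ are positive integers bounded by $n^{O(1)}$. For $p\in\{1,2\}$, $f\in\mathbb R^V$ and $z\in\mathbb R_{\ge0}^V$, let

$$\mathcal E_p(f)=\sum_{uv\in E}w_{uv}|f_u-f_v|^p,\qquad \|f\|_z=\Big(\sum_v z_v|f_v|^p\Big)^{1/p}.$$

After seeing the true labels $y$ on $L\subseteq V$, the learner predicts a minimizer $\hat y$ of $\mathcal E_p$ that agrees with them. This is the minimum cut classifier for $p=1$ and binary labels, and label propagation for $p=2$ and real labels. The quality of $L$ and the optimum for budget $k$ are

$$\lambda_p(L)=\min_{f\ne0,\ f|_L=0}\frac{\mathcal E_p(f)}{\|f\|_b^p},\qquad \lambda_p^*(k)=\max_{|L|\le k}\lambda_p(L),$$

with $\lambda_p(V)=\infty$.

Write $\Gamma(S)$ for the weight of the edges leaving $S$. The coarea formula $\mathcal E_1(|f|)=\int_0^\infty\Gamma(\{|f|>t\})\,dt$ shows that $\lambda_1(L)$ is the minimum of $\Gamma(S)/b(S)$ over nonempty $S\subseteq V\setminus L$. For $b\equiv1$, this is the objective of Guillory & Bilmes (2009), and $\lambda_2(L)$ is the smallest grounded Laplacian eigenvalue.

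These quantities determine the worst-case error. The vector $\hat y-y$ vanishes on $L$. Its energy is at most $2\mathcal E_1(y)$ for $p=1$ by the triangle inequality, and at most $\mathcal E_2(y)$ for $p=2$ by orthogonality. Hence

$$\|\hat y-y\|_b^p\le\frac2p\cdot\frac{\mathcal E_p(y)}{\lambda_p(L)}.$$

Conversely, suppose a deterministic learner makes $k$ queries, possibly adaptively, and guarantees error at most $\rho\,\mathcal E_p(y)$ for all $y$. On $y=0$ it queries some set $L$ and must predict 0. It behaves identically on a minimizer for $\lambda_p(L)$, so $\rho\ge1/\lambda_p^*(k)$.

Throughout, $\tilde O(x)$ hides powers of $\log x$, and arithmetic operations have unit cost. High probability means probability at least $1-n^{-a}$ for any fixed $a$.

## 3 Label Selection with an Exact Budget

We drop the subscript $p$, fix a target $\tau>0$, and put $\beta=\tau b$. A set $L^*$ is *good* if $\lambda(L^*)\ge\tau$. Equivalently, $\|f\|_\beta^p\le\mathcal E(f)$ whenever $f$ vanishes on $L^*$. Our goal is a set of quality $\Omega(\tau)$ that is no larger than any good set.

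### 3.1 Approximation Guarantee and Running Time

We begin with two local quantities. The first measures how firmly a node is attached to a set.

**Definition 1.** (Connectivity) For $v\notin T$, let

$$\kappa(v,T)=\min\{\mathcal E(f): f_v=1,\ f|_T=0\}.$$

This is a minimum cut value for $p=1$ and an effective conductance for $p=2$. It increases with $T$, and $\kappa(v,\emptyset)=0$. By homogeneity, $\kappa(v,T)|f_v|^p\le\mathcal E(f)$ whenever $f|_T=0$.

**Definition 2.** (Capacity) Let

$$\operatorname{cap}(v)=\min\{\mathcal E(f)+\|f\|_\beta^p: f_v=1\}.$$

We fix a power of four $c_v$ with $\operatorname{cap}(v)\le c_v\le8\operatorname{cap}(v)$.

Capacity bounds how much one label at $v$ can accomplish. It equals the connectivity of $v$ to a dongle node joined to every $u\in V$ by an edge of weight $\beta_u$. Next, we define the two objects that our algorithm computes. Let $\varepsilon=2^{-18}$ and $\theta=2^{-22}$.

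**Definition 3.** (Anchors) A nonempty set $A\subseteq V$ is an anchor set if

$$\kappa(a,A\setminus\{a\})<c_a/64\quad(a\in A),\qquad \kappa(v,A)\ge\varepsilon c_v\quad(v\notin A).$$

We call these conditions *packing* and *covering*.

**Definition 4.** (Soft labeling) Given $A$, a vector $z\ge0$ supported on $V\setminus A$ is a soft labeling if

$$\tfrac\theta2\|f\|_\beta^p\le\mathcal E(f)+\|f\|_z^p\qquad\text{whenever }f|_A=0.$$

Its cost is $\operatorname{cost}(z)=\sum_v z_v/c_v$.

**Theorem 1.** (Informal version of Theorem 2) *For all budgets $k$ at once, we can find at most $k$ nodes of quality $\Omega(\lambda_p^*(k))$. The total time is $m^{1+o(1)}$ for $p=1$ and $\tilde O(m)$ for $p=2$.*

*Proof.* (Sketch) We compute anchors $A$ by finding a well-separated set and discarding its highly connected members. By packing, every good set $L^*$ has a distinct node near each anchor. By covering, the anchors can take over the work of all these nodes simultaneously. This gives a soft labeling of cost at most $|L^*|-|A|$, and we compute one whose cost exceeds this bound by at most $1/2$.

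We then move the weight of $z$ onto fewer and fewer nodes, never toward a smaller $c_v$, so that its cost does not increase. With $t$ nodes left, we can empty a constant fraction of them at an energy cost proportional to $1/t$. These costs sum geometrically, and we stop with at most $|L^*|-|A|$ nodes. Appendix B gives the complete proof. ∎

The anchors are what make an exact budget possible. Consider a large unweighted star with $k=n-1$. Labeling all leaves gives quality $n-1$, while spending one label on the center gives quality 1. For $\tau=n-1$, covering forces every leaf to be an anchor, and packing then excludes the center.

By Section 2, our nonadaptive choice of labels has a worst-case error guarantee within a constant factor of every deterministic adaptive learner with the same budget.

### 3.2 Comparison with Prior Algorithms

| Objective | Algorithm | Labels | Ratio | Time |
|---|---|---|---|---|
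| $\lambda_1$ | Cohen-Addad et al. (2025) | $O(k\log n)$ | 1 | polynomial |
| $\lambda_1$ | John et al. (2026) | $k$ | $\tilde O(\log^{1.5}n)$ | polynomial |
| $\lambda_1$ | John et al. (2026) | $k$ | $\tilde O(\log^{2}n)$ | $\tilde O(m+nk^2)$ |
| $\lambda_1$ | **Theorem 2** | $k$ | $O(1)$ | $m^{1+o(1)}$ |
| $\lambda_2$ | Wang et al. (2021) | $k$ | no guarantee | $\tilde O(km)$ |
| $\lambda_2$ | **Theorem 2** | $k$ | $O(1)$ | $\tilde O(m)$ |

Our running times match the input size up to lower-order factors. Some constant loss in the ratio is also necessary, by the vertex cover reduction of Guillory & Bilmes (2011) and Wang et al. (2021). In an unweighted cubic graph, a set $L\ne V$ has $\lambda_p(L)=3$ if it is a vertex cover and $\lambda_p(L)\le2$ otherwise. Achieving a ratio below $3/2$ is therefore NP-hard.

## 4 Label Selection with Prior Information

Suppose that a set $L_0$ is already labeled, and that we have noisy predictions $h_j$ with confidence weights $\alpha_j(v)\ge0$. Pukdee et al. (2023) combine such predictions with label propagation through dongle nodes. Their predictor $\hat y$ minimizes an objective of the form

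$$J(f)=\mathcal E_2(f)+\sum_{j,v}\alpha_j(v)\,(f_v-h_j(v))^2$$

subject to the observed labels.

Assume that the totals $\mu_v=\sum_j\alpha_j(v)$ are given, polynomially bounded integers, not all zero. Add one node $v_0$, joined with weight $\mu_v$ to each $v$ with $\mu_v>0$. Let $\lambda^\mu(L)$ denote $\lambda_2(L\cup L_0\cup\{v_0\})$ in this graph. After labeling $L$, the error $e=\hat y-y$ satisfies $\mathcal E_2(e)+\|e\|_\mu^2=J(y)-J(\hat y)$. Therefore

$$\|e\|_b^2\le J(y)/\lambda^\mu(L).$$

**Corollary 1.** *For $k<n-|L_0|$, we can maximize $\lambda^\mu$ over sets of at most $k$ new labels to within an absolute constant factor, with high probability, in time $\tilde O(m)$.*

*Proof.* Give the nodes of $L_0\cup\{v_0\}$ importance $M$, and apply Theorem 2 with budget $k+|L_0|+1$. A set containing all these nodes has quality at least $1/((n+1)b(V))$, and this quality does not depend on $M$. A set omitting one of them has quality at most $(w(E)+\mu(V))/M$. For a large enough polynomial $M$, the output must contain them all. ∎

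## 5 Discussion

For both classical graph predictors, labels can be selected within a constant factor of optimal in about the time needed to compute one prediction. Our result is asymptotic. We chose constants to keep the proofs short, and the resulting ratio is $2^{76}$. The subroutines, especially exact minimum-cost flow, are also far from practical. It remains open to obtain a small constant at this running time, and to determine the best ratio achievable in polynomial time.

## A Known Results

We use four classical facts. See Schrijver (2003) for the first two and Lyons & Peres (2016) for the others.

**(F1)** (Gomory–Hu, $p=1$) Let $v\in T\subseteq V$ with $|T|\ge2$. There are distinct $u,u'\in T$ with $u\ne v$, and a set $X$, such that $X\cap T=\{u\}$ and $\Gamma(X)=\kappa(u,u')$. One takes a leaf $u\neq v$ of a Gomory–Hu tree for the terminals $T$.

**(F2)** (Lovász–Cherkassky, $p=1$) In an undirected network with rational capacities and terminals $T$, there is a fractional packing of paths between distinct terminals in which the paths ending at each $v\in T$ have total weight $\kappa(v,T\setminus\{v\})$.

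**(F3)** (Schur complement, $p=2$) For nonempty $T$, the least energy of an extension of $f\in\mathbb R^T$ is the energy of $f$ in a connected weighted graph $\operatorname{Sc}(T)$ on $T$. This graph has weighted degrees $\kappa(v,T\setminus\{v\})$ and the same pairwise connectivities as $G$.

**(F4)** (Kirchhoff, Foster, $p=2$) Draw a spanning tree of a connected graph with probability proportional to the product of its weights. It contains the edge $uv$ with probability $w_{uv}/\kappa(u,v)$. In particular, these ratios sum to the number of nodes minus one.

We also use the following algorithms. Each succeeds with high probability on polynomially bounded inputs. An *estimate* of $x$ is a number in $[x/2,x]$.

**(A1)** Maximum flow and minimum-cost flow with integer data can be solved exactly in time $m^{1+o(1)}$ (Chen et al., 2022). The endpoints and weights of the $O(m)$ paths in a decomposition of a flow can be listed in time $\tilde O(m)$ with dynamic trees (Sleator & Tarjan, 1983).

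**(A2)** For $p=1$, a Gomory–Hu tree can be computed in time $m^{1+o(1)}$ (Abboud et al., 2023). The lightest edge on its $u$–$v$ path has weight $\kappa(u,v)$. Given $T$, all values $\kappa(v,T\setminus\{v\})$ for $v\in T$ can be computed in the same time (Li & Panigrahi, 2020, combined with (A1)).

**(A3)** For $p=2$, after $\tilde O(m)$ preprocessing, every $\kappa(u,v)$ can be estimated in time $O(\log n)$ (Spielman & Srivastava, 2011). Contracting $T$ first gives estimates of all $\kappa(v,T)$.

**(A4)** For $p=2$ and any $T$, one can compute in time $\tilde O(m)$ a graph $H$ on $T$ with $\frac12\mathcal E_{\operatorname{Sc}(T)}\le\mathcal E_H\le\mathcal E_{\operatorname{Sc}(T)}$ (Durfee et al., 2017).

**(A5)** Let $\Delta$ be the Laplacian of $G$, and let $\sum_v d_v\ge0$. The problem $\min_{x\ge0}\frac12x^\top\Delta x+d^\top x$ can be solved to relative error $n^{-a}$ in the objective, for any fixed $a$, in time $\tilde O(m)$ (Chen et al., 2021).

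## B Theoretical Results

Let $\tau$ be a power of two between $n^{-O(1)}$ and $n^{O(1)}$. We say that a task is done *quickly* if it succeeds with high probability in time $m^{1+o(1)}$ for $p=1$, or $\tilde O(m)$ for $p=2$. All flow instances below have polynomially bounded integer data after scaling.

The numbers $c_v$ are computed quickly by applying (A2) or (A3) to the graph with the dongle node described after Definition 2. Since $\beta_v\le\operatorname{cap}(v)\le\beta_v+w(E)$, they take $O(\log n)$ distinct values.

### B.1 Computing anchors

We first find a set whose members are weakly connected in pairs. Let $\eta=2^{-10}$.

**Lemma 1.** *We can quickly compute $N\subseteq V$ such that*

*(a) $\kappa(u,v)\le\eta\min(c_u,c_v)$ for distinct $u,v\in N$;*

*(b) $\kappa(v,N_v)\ge2^{-16}c_v$ for $v\notin N$, where $N_v=\{u\in N:c_u\ge c_v\}$.*

*Proof.* **Case $p=1$.** Scan the nodes by decreasing $c_v$. Add $v$ to $N$ unless some $u\in N$ has $\kappa(u,v)>\eta c_v$. Both properties follow immediately. The test asks whether $v$ is joined to $N$ by Gomory–Hu tree edges of weight above $\eta c_v$. These thresholds decrease during the scan, so union–find performs all tests in time $\tilde O(n)$.

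**Case $p=2$.** Start with $N=\emptyset$ and process the values $c$ in decreasing order. Put $t=\eta c$. Call $u$ and $v$ *close* if $u=v$ or $\kappa(u,v)\ge t/32$.

We need a subroutine $\operatorname{Thin}(T)$, which repeats the following steps until $T$ is empty.

1. Compute $H$ for $T$ by (A4), and accept every node of weighted $H$-degree at most $t/2$.
2. Remove from $T$ the accepted nodes, and both ends of every edge $uv$ of $H$ whose estimate of $\kappa(u,v)$ is at least $t/32$.

An accepted node has connectivity at most $t$ to the rest of the current $T$. Hence any two accepted nodes have connectivity at most $t$. A node is removed without being accepted only if it is close to another node of $T$.

A node that survives an iteration has $H$-degree above $t/2$, and each of its edges has $\kappa(u,v)<t/16$. Connectivities in $H$ are at most those in $G$, so (F4) gives $\sum_{uv}H_{uv}/\kappa(u,v)\le|T|$. The edges at each survivor contribute at least 8 to this sum, and each edge has two ends. At most $|T|/4$ nodes survive, so there are $O(\log n)$ iterations.

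Now let $Y=\{v:c_v=c\}$. To *filter* $Y$, discard every node that lies in $N$ or whose estimate of $\kappa(v,N)$ is at least $t/64$. This discards all nodes close to a member of $N$. Filter once. Then, for each stage $i=\lceil\log_2n\rceil,\dots,0$, repeat the following $O(\log n)$ times: sample each node of $Y$ independently with probability $2^{-i-1}$, add the nodes accepted by Thin on the sample to $N$, and filter.

Let $B(v)$ be the set of nodes of $Y$ close to $v$. We claim that $|B(v)|\le2^i$ for all $v\in Y$ at the start of stage $i$. This is clear for the first stage.

Suppose that $|B(v)|>2^{i-1}$ during stage $i$. For $u\in B(v)$, consider the event that $u$ is the only sampled node of $B(u)\cup B(v)$. These events are disjoint, and each has probability at least

$$2^{-i-1}\big(1-2^{-i-1}\big)^{2^{i+1}}\ge2^{-i-3}.$$

One of them therefore occurs with probability at least $1/16$. In that case $u$ is accepted and $v$ is discarded. A union bound gives $|B(v)|\le2^{i-1}$ for all remaining $v$ at the end of the stage, with high probability. After stage 0, the set $Y$ is empty.

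Each sampled node has connectivity below $t/32$ to the current $N$. Together with the guarantee of Thin, this proves (a). Each discarded node outside $N$ has connectivity at least $t/64=2^{-16}c$ to the current $N$, whose members all have $c_u\ge c$. This proves (b). There are $O(\log^4n)$ calls to (A3) and (A4). ∎

A member of $N$ may still be strongly connected to all the others together, like the center of a star. The next lemma shows that we can discard all such nodes at once.

**Lemma 2.** *We can quickly compute an anchor set.*

*Proof.* For $v\in N$, let $d_v=\kappa(v,N\setminus\{v\})$, and estimate these numbers by (A2) or (A4). Let $A$ consist of the nodes whose estimate is below $c_v/128$. Then $d_v<c_v/64$ on $A$, which gives packing, and $d_v\ge c_v/128$ on $N\setminus A$. We claim that

$$\kappa(v,A)\ge2^{-9}c_v\qquad(v\in N\setminus A).\tag{1}$$

Since $N$ is nonempty by Lemma 1(b), this also shows that $A$ is nonempty.

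**Case $p=1$.** Let $S\ni v$ be disjoint from $A$ with $\Gamma(S)=\kappa(v,A)$. Suppose that $|S\cap N|\ge2$. By (F1) and Lemma 1(a), there are $u\ne v$ and $X$ with $X\cap S\cap N=\{u\}$ and $\Gamma(X)\le\eta c_u$. Counting edges gives

$$\Gamma(S\cap X)+\Gamma(S\setminus X)\le\Gamma(S)+2\Gamma(X).$$

The set $S\setminus X$ contains $v$ and avoids $A$, so $\Gamma(S\setminus X)\ge\Gamma(S)$. Thus $d_u\le\Gamma(S\cap X)\le2\eta c_u<c_u/128$. This puts $u$ in $A$, contradicting $u\in S$. Hence $S\cap N=\{v\}$, and $\Gamma(S)\ge d_v\ge c_v/128$.

**Case $p=2$.** Draw a random spanning tree of $\operatorname{Sc}(N)$ as in (F4), and root it at a fixed node. For distinct $u,v\in N$, define

$$\omega_{uv}=\kappa(u,v)\Pr[v\text{ is the parent of }u].$$

Then $\omega_{uv}+\omega_{vu}$ is the weight of $uv$ in $\operatorname{Sc}(N)$. Each node has at most one parent, so Lemma 1(a) gives $\omega_u:=\sum_v\omega_{uv}\le\eta c_u$. For $f$ vanishing on $A$,

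$$\mathcal E(f)\ge\sum_{u,v}\omega_{uv}(f_u-f_v)^2\ge\sum_{u,v}\omega_{uv}\Big(\frac{f_v^2}2-f_u^2\Big)=\sum_{v\in N\setminus A}\frac{d_v-3\omega_v}2f_v^2\ge2^{-9}\sum_{v\in N\setminus A}c_vf_v^2.$$

This proves (1).

It remains to cover each $v\notin N$, for either $p$. Let $f$ vanish on $A$, and put $M=\max_{u\in N_v}|f_u|$. By (1), $M^p\le2^9\mathcal E(f)/c_v$. The function $(|f|-M)_+$ vanishes on $N_v$ and has energy at most $\mathcal E(f)$. Lemma 1(b) gives

$$|f_v|\le M+\big(2^{16}\mathcal E(f)/c_v\big)^{1/p}\le2\big(2^{16}\mathcal E(f)/c_v\big)^{1/p}.$$

Therefore $\kappa(v,A)\ge2^{-18}c_v$. ∎

### B.2 Charging anchors to a good set

Fix an anchor set $A$. We show that each anchor can replace one node of any good set.

**Lemma 3.** (Exchange inequality) *If $L^*$ is good, there is $O\subseteq L^*$ with $|O|=|L^*|-|A|$ such that*

$$\theta\|f\|_\beta^p\le\mathcal E(f)+\sum_{o\in O}c_o|f_o|^p\qquad\text{whenever }f|_A=0.\tag{2}$$

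*Proof.* We first bound an arbitrary $f$ by its energy and its values on $L^*$. Let $\phi_o\ge0$ attain $\operatorname{cap}(o)$, and put $g=\max_{o\in L^*}|f_o|\phi_o$. Bounding maxima by sums on each edge and node gives

$$\mathcal E(g)+\|g\|_\beta^p\le\sum_{o\in L^*}c_o|f_o|^p.$$

The function $(|f|-g)_+$ vanishes on the good set $L^*$. Hence

$$\|f\|_\beta\le\|g\|_\beta+\|(|f|-g)_+\|_\beta\le\|g\|_\beta+\mathcal E(f)^{1/p}+\mathcal E(g)^{1/p},$$

and so

$$\|f\|_\beta^p\le3\Big(\mathcal E(f)+\sum_{o\in L^*}c_o|f_o|^p\Big).\tag{3}$$

Next, we match the anchors to nodes of $L^*$. For each $a\in A$, we choose $h_a\ge0$ attaining $\kappa(a,A\setminus\{a\})$, in such a way that $\sum_ah_a\le1$.

- For $p=2$, let $h_a(v)$ be the probability that the weighted random walk from $v$ first meets $A$ at $a$.
- For $p=1$, let $h_a$ indicate an inclusion-minimal minimum cut $X_a$ with $X_a\cap A=\{a\}$. For $a'\ne a$ we have $\Gamma(X_a\setminus X_{a'})+\Gamma(X_{a'}\setminus X_a)\le\Gamma(X_a)+\Gamma(X_{a'})$. Both differences are therefore minimum cuts as well, so the sets $X_a$ are disjoint by minimality.

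The function $(2h_a-1)_+$ equals 1 at $a$ and has energy at most $4\kappa(a,A\setminus\{a\})$. If it vanished on $L^*$, goodness and packing would give

$$\operatorname{cap}(a)\le8\kappa(a,A\setminus\{a\})<c_a/8,$$

contrary to Definition 2. So some $o_a\in L^*$ has $h_a(o_a)>1/2$. These nodes are distinct because $\sum_ah_a\le1$.

Let $Q=\{o_a:a\in A\}\setminus A$. We claim that

$$\sum_{o\in Q}\kappa(o,A)|f_o|^p\le2\mathcal E(f)\qquad\text{whenever }f|_A=0.\tag{4}$$

**Case $p=1$.** By the coarea formula, it suffices to treat the indicator of a set $S$ disjoint from $A$. The set $X_a\setminus S$ still isolates $a$, so $\Gamma(X_a\setminus S)\ge\Gamma(X_a)$. Equivalently,

$$w(X_a\cap S,\,V\setminus X_a)\le w(X_a\cap S,\,X_a\setminus S).$$

If $o_a\in S$, it follows that $\kappa(o_a,A)\le\Gamma(X_a\cap S)\le2w(X_a\cap S,X_a\setminus S)$. For different $a$, the last expression counts disjoint sets of edges leaving $S$. Summing proves (4).

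**Case $p=2$.** Let $K$ be the inverse of the principal submatrix of $\Delta$ on $V\setminus A$. Then $K_{oo}=1/\kappa(o,A)$, and $K_{vo}\kappa(o,A)$ is the probability that the walk from $v$ visits $o$ before $A$. For $o_a\in Q$, the strong Markov property gives

$$h_a(v)\ge K_{vo_a}\kappa(o_a,A)\,h_a(o_a)\ge\tfrac12K_{vo_a}\kappa(o_a,A).$$

Let $D$ be diagonal, with entries $\kappa(o,A)$ on $Q$ and zero elsewhere. Summing over $a$ shows that the nonnegative matrix $KD$ has row sums at most 2. Thus $K^{1/2}DK^{1/2}$ has eigenvalues at most 2. This says that $D\preceq2K^{-1}$, which is (4).

Finally, let $O=L^*\setminus\{o_a:a\in A\}$. By covering and (4), the matched nodes contribute at most $(2/\varepsilon)\mathcal E(f)$ to the sum in (3). Since $3(1+2/\varepsilon)\le1/\theta$, we obtain (2). ∎

### B.3 Computing a soft labeling

Lemma 3 shows that a cheap soft labeling exists. We now find one without knowing $L^*$.

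**Lemma 4.** *We can quickly compute a soft labeling $z$ such that $\operatorname{cost}(z)\le|L^*|-|A|+\frac12$ for every good set $L^*$.*

*Proof.* Let $O$ be as in Lemma 3. If $A=V$, take $z=0$. Assume from now on that $A\ne V$.

**Case $p=1$.** Each $v\notin A$ supplies $\theta\beta_v$ units of flow, and the edges have capacities $w$. Flow can be absorbed for free in $A$, or at price $1/c_v$ per unit at any other node $v$. Compute a cheapest flow by (A1), and let $z_v$ be the amount absorbed at $v\notin A$.

Conservation gives $\theta\beta(S)\le\Gamma(S)+z(S)$ for all $S\subseteq V\setminus A$. By the coarea formula, $z$ is a soft labeling.

Applied to indicators, (2) gives $\theta\beta(S)\le\Gamma(S)+\sum_{o\in O\cap S}c_o$. By the max-flow min-cut theorem, there is a flow absorbed entirely in $A\cup O$, with at most $c_o$ units absorbed at each $o\in O\setminus A$. Hence $\operatorname{cost}(z)\le|O|$.

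**Case $p=2$.** For any vector $u$ that is zero on $A$ and positive elsewhere, define

$$z(u)_v=\Big(\frac\theta2\beta_v-\frac{(\Delta u)_v}{u_v}\Big)_+\qquad(v\notin A).$$

This is always a soft labeling. Indeed, on an edge $vv'$ outside $A$, the AM–GM inequality gives

$$(f_v-f_{v'})^2\ge\Big(1-\frac{u_{v'}}{u_v}\Big)f_v^2+\Big(1-\frac{u_v}{u_{v'}}\Big)f_{v'}^2.$$

Summing these inequalities and adding the edges into $A$ gives the discrete Picone inequality $\mathcal E(f)\ge\sum_{v\notin A}f_v^2(\Delta u)_v/u_v$ for $f|_A=0$. It remains to choose $u$.

*An obstacle problem.* Let $\psi_v=c_v^{-1/2}$ outside $A$, and $\psi=0$ on $A$. For $g\ge0$, let $P(g)$ be the unique minimizer of

$$I_g(u)=\mathcal E(u)-\theta\sum_v\beta_vg_vu_v\qquad\text{over }u\le\psi,\ u|_A=0.$$

Taking positive parts does not increase $I_g$. So $P(g)\ge0$, and dropping the constraint $u|_A=0$ does not change the optimal value.

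The map $P$ is monotone. If $g\le g'$, with minimizers $u$ and $u'$, then

$$I_g(u\wedge u')+I_{g'}(u\vee u')\le I_g(u)+I_{g'}(u'),$$

and uniqueness gives $u\wedge u'=u$.

Substituting $x=\psi-u$ turns the relaxed problem into (A5), with $d_v=\frac\theta2\beta_vg_v-(\Delta\psi)_v$. For $g\le\psi$, its optimal value is polynomially bounded in absolute value. Solve it, and let $\tilde u=(\psi-x)_+$. The optimality of $P(g)$ gives

$$I_g(\tilde u)-I_g(P(g))\ge\mathcal E(\tilde u-P(g))\ge\|\tilde u-P(g)\|_\infty^2/n.$$

We can therefore quickly ensure $\|\tilde u-P(g)\|_\infty\le\zeta$ for any inverse polynomial $\zeta$.

*The iteration.* Choose an inverse polynomial $\sigma\le\min_{v\notin A}\psi_v$ with $2\theta\sigma\|\mathbf 1\|_\beta\|\psi\|_\beta\le\frac14$, and take $\zeta\le\sigma$. Start from $g=\psi$. In each step, compute $\tilde u$ and put $g'=\min(g,\tilde u+\sigma)$. If $\|g'\|_\beta\ge\frac12\|g\|_\beta$, return $z(\tilde u)$. Otherwise replace $g$ by $g'$.

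Outside $A$ we always have $\sigma\le g\le\psi$, so there are $O(\log n)$ steps. We also always have $P(g)\le g$. This holds initially, and it implies $P(g)\le g'\le g$, so that $P(g')\le P(g)\le g'$.

*The cost.* Consider the last step, and write $u=P(g)$. Since $g'\le u+2\sigma$, the stopping rule gives

$$\|g\|_\beta\le2\|u\|_\beta+4\sigma\|\mathbf 1\|_\beta.$$

For $v\notin A$, let $\nu_v=\frac\theta2\beta_vg_v-(\Delta u)_v$. The optimality conditions say that $\nu_v\ge0$, and that $\nu_v=0$ unless $u_v=\psi_v$. Thus either $u_v=\psi_v$, or $w(E)u_v\ge(\Delta u)_v\ge\frac\theta2\beta_v\sigma$. In both cases $u_v\ge n^{-O(1)}$, with a bound independent of $\zeta$.

Since $u\le g$, we have $z(u)_v\le\nu_v/u_v$. Also, $1/c_v=u_v^2$ wherever $\nu_v>0$. Therefore

$$\operatorname{cost}(z(u))\le\sum_{v\notin A}\nu_vu_v=\frac\theta2\sum_v\beta_vg_vu_v-\mathcal E(u)\le\theta\|u\|_\beta^2-\mathcal E(u)+\frac14\le|O|+\frac14.$$

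The last step uses (2) and $c_ou_o^2\le1$. Because $u$ is bounded below outside $A$, a small enough inverse polynomial $\zeta$ makes $\tilde u$ positive there and changes the cost by at most $\frac14$. ∎

### B.4 Rounding soft labels

Put $s_v=\varepsilon c_v$ for $v\notin A$. Each $s_v$ is a power of four, and $s_v\le\kappa(v,A)$. Let $r$ denote the set $A$ contracted to one node, with $s_r=\infty$ and $f_r=0$. We first find many nodes that can pass their weight to nodes of equal or larger $s$.

**Lemma 5.** (Transfer) *Given a nonempty $T\subseteq V\setminus A$, we can quickly compute $F\subseteq T$ with $|F|\ge|T|/128$, and a list of weights $x_{uv}>0$, such that*

*(a) each listed pair has $u\in F$, $v\in(T\setminus F)\cup\{r\}$ and $s_v\ge s_u$;*

*(b) $\sum_vx_{uv}\ge s_u/128$ for every $u\in F$;*

*(c) $\sum_{u,v}x_{uv}|f_u-f_v|^p\le\mathcal E(f)$ whenever $f|_A=0$.*

*Proof.* Contract $A$ to $r$. Attach to each $u\in T$ a dongle $u'$ by an edge of weight $s_u$, and call the dongles and $r$ terminals. Setting $f_{u'}=f_u$ extends $f$ without changing its energy.

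We define a weighted graph $H$ on the terminals, and identify $u'$ with $u$ when referring to $H$.

- For $p=1$, let $H_{uv}$ be the weight of the paths between the two terminals in (F2). Since $\kappa(u,A)\ge s_u$, each $u\in T$ has $H$-degree exactly $s_u$. This graph is used only in the analysis.
- For $p=2$, compute $H$ by (A4). By the series law, $u'$ has connectivity at least $s_u/2$ to $r$. Its connectivity to all other terminals is at most $s_u$. So its $H$-degree lies in $[s_u/4,s_u]$.

Orient each edge of $H$ toward the end with larger $s$, breaking ties arbitrarily. Then

$$\sum_{u\to v}\frac{H_{uv}}{s_u}\ge\frac12\sum_{u\to v}H_{uv}\Big(\frac1{s_u}+\frac1{s_v}\Big)=\frac12\sum_{u\in T}\frac{\deg_H(u)}{s_u}.$$

Make each node of $T$ a *sender* independently with probability $\frac12$. All other terminals are *receivers*. Keep the edges that point from a sender to a receiver, so that each edge is kept with probability at least $\frac14$.

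Define the *score* of a list of weights as $\sum_{u,v}x_{uv}/s_u$. The kept edges have expected score at least $|T|/8$ for $p=1$, and at least $|T|/32$ for $p=2$.

For $p=2$, let $x$ be the weights of the kept edges. Property (c) follows from (F3) and (A4).

For $p=1$, compute a flow of maximum profit from senders to receivers. A unit of flow earns $2/s_u$ on leaving $u'$ and pays $1/s_v$ on arriving at the terminal of $v$. This is one minimum-cost flow problem. Cancel opposite flows on each edge, decompose the flow into paths, and let $x_{uv}$ be the amount sent from $u$ to $v$.

A path with $s_v<s_u$ has $s_v\le s_u/4$ and earns negative profit, so no such path occurs. The paths behind the kept edges of $H$ form a feasible flow whose profit is at least their score. The score of $x$ is at least half its profit, and hence at least $|T|/16$ in expectation. Property (c) follows from the triangle inequality along the paths and the capacity constraints.

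In both cases, each sender contributes at most 1 to the score, and the expected score is at least $|T|/32$. The score is therefore at least $|T|/64$ with probability at least $1/64$. We reach this value within $O(\log n)$ independent trials with high probability.

Let $F$ be the set of senders that contribute at least $1/128$. The other senders contribute at most $|T|/128$ in total, so $|F|\ge|T|/128$. Keeping only the weights that leave $F$ gives (a)–(c). ∎

We now apply these transfers repeatedly.

**Lemma 6.** (Rounding) *Let $z\ge0$ be supported on $V\setminus A$, and let $q=\lfloor\operatorname{cost}(z)\rfloor$. We can quickly compute $T$ with $|T|\le q$ such that*

$$\|f\|_z^p\le2^{51}\mathcal E(f)\qquad\text{whenever }f\text{ vanishes on }A\cup T.$$

*Proof.* Put $Z=(q+1)/\varepsilon$. We maintain a set $T$ and weights $\ell\ge0$ supported on $T$, with $\sum_v\ell_v/s_v\le Z$. Initially $T=V\setminus A$ and $\ell=z$.

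While $|T|>q$, apply Lemma 5, and let

$$F'=\{u\in F:\ell_u/s_u\le256Z/|T|\}.$$

By Markov's inequality, $|F'|\ge|T|/128-|T|/256=|T|/256$. From each $u\in F'$, move to each listed $v$ the weight

$$\pi_{uv}=\ell_u\,\frac{x_{uv}}{\sum_{v'}x_{uv'}}\le\frac{2^{15}Z}{|T|}\,x_{uv}=2^{33}\,\frac{q+1}{|T|}\,x_{uv}.$$

Discard the weight that reaches $r$, call the new weights $\ell'$, and delete $F'$ from $T$. By Lemma 5(a), $\ell'$ is supported on the new set, and $\sum_v\ell'_v/s_v\le Z$.

Let $f$ vanish on $A$, and let $t$ be the size of $T$ at the start of the round. Apply Minkowski's inequality to the old and new position of each piece of weight. With Lemma 5(c), this gives

$$\|f\|_\ell\le\|f\|_{\ell'}+\Big(\sum_{u,v}\pi_{uv}|f_u-f_v|^p\Big)^{1/p}\le\|f\|_{\ell'}+\Big(2^{33}\,\frac{q+1}{t}\,\mathcal E(f)\Big)^{1/p}.$$

Each round multiplies $|T|$ by at most $255/256$, so there are $O(\log n)$ rounds. The last round starts with $t\ge q+1$. The round $i$ steps before it therefore starts with $t\ge(256/255)^i(q+1)$.

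If $f$ also vanishes on the final $T$, its final weighted norm is zero. Telescoping gives

$$\|f\|_z\le\big(2^{33}\mathcal E(f)\big)^{1/p}\sum_{i\ge0}\Big(\frac{255}{256}\Big)^{i/p}\le256p\,\big(2^{33}\mathcal E(f)\big)^{1/p}.$$

The lemma follows because $(256p)^p\le2^{18}$. ∎

### B.5 The approximation guarantee

We can now combine the lemmas.

**Theorem 2.** *Let $G$ be a connected graph with $n\ge2$ nodes and $m$ edges, whose edge weights and node importances are positive integers bounded by $n^{O(1)}$. There is a randomized algorithm that runs in time $m^{1+o(1)}$ for $p=1$ and $\tilde O(m)$ for $p=2$, and outputs $O(\log n)$ sets $L_\tau$. With high probability, the following holds for every $1\le k<n$. If $L$ is the set $L_\tau$ with the largest $\tau$ among those of size at most $k$, then*

$$\lambda_p(L)\ge\lambda_p^*(k)/C,\qquad C=2^{76}.$$

*Proof.* Suppose that $f$ vanishes at some node. Following a path from $v$ to that node gives $|f_v|^p\le n\,\mathcal E(f)$. Together with the test function that indicates one unlabeled node, this shows

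$$\frac1{n\,b(V)}\le\lambda^*(k)\le w(E).$$

For each of the $O(\log n)$ powers of two $\tau$ in $[1/(2n\,b(V)),\,w(E)]$, compute $A$ by Lemma 2, $z$ by Lemma 4, and $T$ by Lemma 6. Put $L_\tau=A\cup T$. None of these steps uses $k$. The total time is as stated, and all steps succeed with high probability by a union bound.

If $f$ vanishes on $L_\tau$, Definition 4 and Lemma 6 give

$$2^{-23}\tau\|f\|_b^p\le\mathcal E(f)+\|f\|_z^p\le2^{52}\mathcal E(f).$$

Hence $\lambda(L_\tau)\ge2^{-75}\tau$ for every $\tau$.

Now fix $k$, and let $\tau_0$ be the largest power of two that is at most $\lambda^*(k)$. An optimal set is good for $\tau_0$. For this target, Lemma 4 gives $\lfloor\operatorname{cost}(z)\rfloor\le k-|A|$, and so $|L_{\tau_0}|\le k$. The selected set therefore exists and has $\tau\ge\tau_0>\lambda^*(k)/2$. Its quality is at least $2^{-76}\lambda^*(k)$. ∎
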